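# SVRG Finds Its Own Preconditioner: Variance Reduction at an Affine-Invariant Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction (VR) methods minimize an average of $n$ convex functions on $\mathbb R^d$. Their guarantees depend polynomially on the smoothness constants of the individual functions, measured in a norm fixed by the user. Adaptive methods need not know these constants, but their complexity still depends on them. We propose ProbeSVRG, a first-order method that learns both a sampling distribution and a preconditioner. It reaches $\epsilon$-suboptimality with $\tilde O(n+d+\sqrt{nd\beta/\epsilon})$ component evaluations, where $\beta$ is the curvature of the *average* along the *single vector* from the initial point to the solution. The quantity $\beta$ is affine-invariant and need not be known. The individual smoothness constants, the diameter and the Lipschitz constant of the Hessians enter only through logarithms. For strongly convex objectives the complexity becomes $\tilde O(n+d+\sqrt{nd\chi})$, where $\chi$ is the condition number of the average under its best preconditioner. Finally, we prove that the first bound is optimal up to logarithmic factors, among all randomized methods, for $\beta/n\lesssim\epsilon\lesssim\beta$.

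## 1 Introduction

VR methods such as SVRG (Johnson and Zhang, 2013) are standard tools for minimizing a convex finite sum $f=\frac1n\sum_i f_i$; see Gower et al. (2020) for a survey. With acceleration and importance sampling they need $\tilde O(n+\sqrt{n\bar LR^2/\epsilon})$ gradient evaluations (Xiao and Zhang, 2014; Allen-Zhu, 2017). Here $\bar L$ is the mean of the components' smoothness constants and $R$ is the initial distance to a solution. This is optimal when the dimension is unrestricted (Woodworth and Srebro, 2016).

Dubois-Taine et al. (2021) asked whether VR can be freed from problem-dependent tuning. Their method, AdaSVRG, runs AdaGrad (Duchi et al., 2011) inside SVRG and needs no smoothness constant. Accelerated versions followed (Liu et al., 2022; Rodomanov et al., 2024).

These methods find a step-size, but two larger costs remain. First, $\bar L$ can be $n$ times larger than the smoothness $L$ of $f$, and then the VR bound is no better than that of the full-batch accelerated method. Second, $\bar LR^2$ can be made arbitrarily large by a linear change of variables. One would hope that a learned preconditioner removes the second cost. However, the guarantee for full-matrix AdaSVRG is a factor $d$ worse than the scalar one.

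We show that both costs can be exchanged for a dependence on the dimension, and we determine that dependence.

### 1.1 Background and Contributions

**VR without individual smoothness constants**: In Section 3 we show that accelerated SVRG only needs a quadratic upper bound on each component *around the current snapshot*. Such bounds can be verified by Gaussian probes, and their constants average to $\tilde O(dL)$. The scalar variant of ProbeSVRG therefore needs $\tilde O(n+\sqrt{ndLR^2/\epsilon})$ evaluations (Theorem 1).

**Learning the preconditioner**: In Section 4 we turn violated bounds into updates of a preconditioner. All updates together cost $\tilde O(d)$ evaluations, however much the Hessian changes along the trajectory. This replaces $LR^2$ by the affine-invariant $\beta\le LR^2$ (Theorem 2).

**Optimality**: In Section 5 we prove a lower bound that matches all three terms (Theorem 3).

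| Method | Component evaluations, up to logarithms |
|---|---|
| AdaSVRG (diameter $D$) | $n+L_{\max}D^2/\epsilon$ |
| Accelerated VR | $n+\sqrt{n\bar LR^2/\epsilon}$ |
| Full-batch acceleration | $n\sqrt{LR^2/\epsilon}$ |
| Cutting planes | $nd$ |
| **Scalar ProbeSVRG** | $n+\sqrt{ndLR^2/\epsilon}$ |
| **Matrix ProbeSVRG** | $n+d+\sqrt{nd\beta/\epsilon}$ |
| **Lower bound** | $n+d+\min\{\sqrt{nd\beta/\epsilon},\,n\sqrt d\}$ |

**Relation to earlier work**: The closest result we know is due to Agarwal et al. (2020), who use leverage scores to replace a factor $n$ by $d$ in accelerated least-squares regression. They extend this to linear models whose scalar losses have second derivative bounded above and below. Their method reads the data matrix and comes with a running-time bound. Ours treats arbitrary convex components as black boxes and bounds the number of evaluations.

Frangella et al. (2024) precondition VR methods with Nyström sketches of subsampled Hessians. They obtain condition-number-free rates for ridge regression, and locally for other problems. Other approaches to learning a preconditioner include multidimensional backtracking (Kunstner et al., 2023) and online scaling (Zhang et al., 2026). We credit the individual tools where they are used.

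## 2 Problem setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over a convex compact set $X\subset\mathbb R^d$, starting from $w_0\in X$. Each $f_i$ is convex and differentiable on $\mathbb R^d$. One *evaluation* returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen $i$ and $x\in\mathbb R^d$. Arithmetic is exact.

Fix any minimizer $w^*$ over $X$, and write $f^*=f(w^*)$, $e=w^*-w_0$ and $R=\|e\|$. Let $L$ be the Lipschitz constant of $\nabla f$. When $f$ is twice differentiable, let
$$\beta:=\sup_{x\in\mathbb R^d}\ e^\top\nabla^2f(x)\,e\ \le\ LR^2 .$$

This resembles the Frank–Wolfe curvature constant (Jaggi, 2013), but involves only one direction. Consider, for example, log-linear losses
$$f_i(w)=\log\sum_y\exp\langle w,\Phi_i(y)\rangle-\langle w,\Phi_i(y_i)\rangle,$$
which include logistic regression and conditional random fields. Here $4\beta$ is at most the mean squared range of the scores $y\mapsto\langle e,\Phi_i(y)\rangle$. An invertible linear transformation of the features leaves this bound unchanged.

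We collect all other constants in one number $\Lambda\ge\max\{n,d,1/\epsilon,\Lambda_0\}$, where $\Lambda_0$ is a large absolute constant.

- **(A1)** The diameter of $X$, the gap $f(w_0)-f^*$ and the Lipschitz constant of each $\nabla f_i$ are at most $\Lambda$.
- **(A2)** (Matrix variant only.) Each $\nabla^2f_i$ exists and is $\Lambda$-Lipschitz in operator norm.

An unconstrained problem is covered by taking $X$ to be a very large ball. We write $\lambda=\log\Lambda$, and $\tilde O$ hides only powers of $\lambda$. The letters $c,C$ denote positive absolute constants.

We write $\|v\|_G^2=v^\top Gv$. The Bregman divergences are
$$V_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle,\qquad V=\tfrac1n\textstyle\sum_iV_i .$$

## 3 SVRG with certificates

Let $J=\lceil4\log_2\Lambda\rceil$ and $\mathcal R=\{2^j:j\in\mathbb Z,\ |j|\le J\}$. A *certificate at $w$* consists of a matrix $G\succeq\Lambda^{-4}I$ and weights $\ell_1,\dots,\ell_n\ge1$ with mean $\bar\ell\le8d$, such that
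$$V_i(w+v,w)\le\ell_ir^2\qquad\text{for all } i,\ \text{all } r\in\mathcal R\ \text{and all }\|v\|_G\le r. \tag{1}$$
The routine Certify of Section 4 computes a certificate and never decreases $G$. Its scalar variant keeps $G$ proportional to $I$, while its matrix variant uses general $G$.

> **Algorithm 1: ProbeSVRG**
>
> Initialize $G=\Lambda^{-4}I$, $A_0=\Lambda^{-3}$ and $s=0$. For $k=0,1,\dots$:
>
> 1. Compute $f(w_k)$ and $\nabla f(w_k)$. Set $(G,\ell)\leftarrow\mathrm{Certify}(w_k,G)$.
> 2. Set $a_k=\sqrt{nA_k/(24d)}$ and $A_{k+1}=A_k+a_k$.
> 3. For $t=1,\dots,n$:
>    - $z_t=\arg\min_{z\in X}\ \langle s+\frac{a_k}n\nabla f(w_k),z\rangle+\frac12\|z-w_0\|_G^2$
>    - $x_t=(A_kw_k+a_kz_t)/A_{k+1}$
>    - Sample $i$ with probability $\ell_i/(n\bar\ell)$.
>    - $g_t=\nabla f(w_k)+\frac{\bar\ell}{\ell_i}\big(\nabla f_i(x_t)-\nabla f_i(w_k)\big)$
>    - $s\leftarrow s+\frac{a_k}ng_t$
> 4. Set $w_{k+1}=\frac1n\sum_tx_t$.
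>
> When stopped, return the evaluated snapshot $w_k$ with the smallest value.

The coupling and the weights $A_k$ follow Song et al. (2020). The inner-loop is optimistic dual averaging (Rakhlin and Sridharan, 2013), used for acceleration as in Joulani et al. (2020).

The usual variance bound for $g_t$ relies on global smoothness of each $f_i$. We prove in Appendix A that (1) suffices. Goujaud et al. (2022) use a related one-point condition, at the minimizer, for deterministic methods.

**Lemma 1 (Variance under a certificate).** *Assume (A1) and let $(G,\ell)$ be a certificate at $w_k$. Conditionally on the past,*
$$\mathbb E\|g_t-\nabla f(w_k)\|^2_{G^{-1}}\le48d\,\big(V(w_k,x_t)+\Lambda^{-6}\big).$$

**Lemma 2 (Multiple outer-loops).** *Assume (A1), and suppose that every call to Certify returns a certificate without decreasing $G$. Let $G_K$ be the matrix after $K>J$ outer-loops. Then*
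$$\mathbb E[f(w_K)-f^*]\le\frac{216\,d}{n(K-J)^2}\Big(\Lambda^{-2}+\tfrac12\mathbb E\|e\|_{G_K}^2\Big)+K\Lambda^{-6}.$$

The preconditioner enters this bound only through $\|e\|_{G_K}^2$, so it may be very large in other directions. Section 4 bounds this quantity and the cost of Certify. This gives our main results, proved in Appendix D.

**Theorem 1 (Scalar ProbeSVRG).** *Under (A1), with probability at least $3/4$, the scalar variant finds an $\epsilon$-suboptimal point within*
$$\tilde O\Big(n+\sqrt{ndLR^2/\epsilon}\Big)$$
*evaluations.*

This variant stores $O(n+d)$ numbers. To see the gain, take $n\gg d$ and assign $n/d$ components to each coordinate $j$. Let these be $d\,|x_j-t|$, smoothed at width $d/n$, with $t$ on a uniform grid in $[0,1]$. Then $L=\Theta(1)$, while every component is $\Theta(n)$-smooth. Theorem 1 improves the accuracy term of both accelerated bounds in the table by $\sqrt{n/d}$.

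**Theorem 2 (Matrix ProbeSVRG).** *Under (A1) and (A2), with probability at least $3/4$, the matrix variant finds an $\epsilon$-suboptimal point within*
$$\tilde O\Big(n+d+\sqrt{nd\beta/\epsilon}\Big)$$
*evaluations.*

Thus, when $n\ge d$, polylogarithmically many passes over the data reach accuracy $\beta d/n$. The coordinates in which the problem is written affect only the logarithms. Restarting gives a rate for strongly convex problems.

**Corollary 1 (Unknown best preconditioner).** *Assume (A1) and (A2). Suppose that $H\preceq\nabla^2f(x)\preceq\chi H$ for all $x$ and some unknown $H\succ0$. With probability at least $3/4$, the restarted matrix variant finds an $\epsilon$-suboptimal point within $\tilde O(n+d+\sqrt{nd\chi})$ evaluations.*

Even if it is given $H$, the full-batch accelerated method has complexity $\tilde O(n\sqrt\chi)$. Corollary 1 gives $\tilde O(n)$ as soon as $n\ge d\chi$.

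Algorithm 1 uses no problem-dependent constant other than $\Lambda$. In Appendix D we remove the need to know $\Lambda$ and the restart length, at the cost of a further logarithmic factor.

## 4 Computing certificates

### 4.1 Gaussian probes

Given $w$, $G$ and $\ell$, define the rescaled components
$$h_{i,r}(v)=\frac{2}{\ell_ir^2}\,V_i\big(w+rG^{-1/2}v,\ w\big).$$
Each is convex, with $h_{i,r}(0)=0$ and $\nabla h_{i,r}(0)=0$. Condition (1) holds for component $i$ with the halved weight $\ell_i/2$ exactly when $h_{i,r}\le1$ on the unit ball for all $r\in\mathcal R$.

A *probe* of such a function $h$ draws $\xi\sim\mathcal N(0,I)$, and *fires* if $\langle\nabla h(\xi),\xi\rangle>1$. Let $p(h)$ be the firing probability. A violation at even one point is visible to a probe with constant probability, in any dimension.

**Lemma 3 (Probes are sound).** *If $p(h)<1/7$, then $h\le1$ on the unit ball.*

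A *random pair* $(i,r)$ has $i$ drawn with probability $\ell_i/(n\bar\ell)$, and $r$ drawn independently and uniformly from $\mathcal R$. Let $\bar p=\mathbb E\,p(h_{i,r})$ for a random pair, and let $p_0=1/(100|\mathcal R|)$.

> **Algorithm 2: Certify$(w,G)$**
>
> Set $\ell_i=\Lambda^5$ for all $i$. While $\bar\ell>8d$, estimate $\bar p$ to within $p_0$ and take one of two steps.
>
> - **Sweep** (if the estimate is below $2p_0$). Estimate every $p(h_{i,r})$ to within $1/40$. For each $i$ whose estimates are all at most $1/10$, set $\ell_i\leftarrow\max\{\ell_i/2,1\}$.
> - **Grow** (otherwise).
>   - Scalar variant: set $G\leftarrow2G$.
>   - Matrix variant: draw a random pair and let $Y=\mathrm{Sample}(h_{i,r},\ \Lambda^{12},\ \Lambda^{-5}/\|G\|)$. Set $G\leftarrow G+G^{1/2}YG^{1/2}$.
>
> Return $(G,\ell)$.

Each estimate is a frequency over fresh probes. By Hoeffding's inequality, $O(\lambda^3)$ probes for $\bar p$ and $O(\lambda)$ probes for each $p(h_{i,r})$ give the stated accuracy with probability at least $1-\Lambda^{-10}$.

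### 4.2 Sampling curvature

A growth step should add to $G$ a matrix that is, on average, dominated by a small multiple of a Hessian of $f$. It should also increase $\log\det G$ by nearly a constant per evaluation. This is the potential used for the online Newton step and for online row sampling (Hazan et al., 2007; Cohen et al., 2016).

There are two obstacles. First, the curvature that made a probe fire may lie in a thin region that random points miss. We locate it by randomized bisection along a Gaussian circle. On such a circle position and velocity are independent, as in the Maurey–Pisier argument (Pisier, 1986).

Second, the Hessian at the point found may have any rank. We use a Nyström sketch whose size is random, in the manner of multilevel debiasing (Rhee and Glynn, 2015). Sketches of every size then contribute, at logarithmic expected cost.

> **Algorithm 3: Sample$(h,B,\delta)$**
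>
> 1. Draw independent $\xi,\xi'\sim\mathcal N(0,I)$. Return $0$ unless $\langle\nabla h(\xi),\xi\rangle>1$, $\langle\nabla h(\xi),\xi'\rangle\ge0$ and $\|\xi\|,\|\xi'\|\le B$.
> 2. Let $\gamma(\theta)=4(\xi\cos\theta+\xi'\sin\theta)$ and $F(\theta)=\langle\nabla h(\gamma(\theta)),\gamma'(\theta)\rangle+\min\{\theta,1\}$. Let $\nu([a,b])=F(b)-F(a)$.
> 3. Start from $\mathcal I=[0,2\pi]$. Until $|\mathcal I|\le B^{-5}$, replace $\mathcal I$ by one of its halves, chosen with probability proportional to the positive part of $\nu$. Let $\omega$ be the product of the probabilities of the choices made, divided by $|\mathcal I|$.
> 4. Draw $\theta$ uniformly from $\mathcal I$. Denote $M=\nabla^2h(\gamma(\theta))/\max\{\omega,1\}$.
> 5. Choose $\rho=2^j$ with probability $2^{-j-1}$, for $0\le j\le\lfloor\log_2d\rfloor$. With the remaining probability return $0$. Draw a standard Gaussian $S\in\mathbb R^{d\times\rho}$, and denote $N=MS(S^\top MS+I)^{-1}S^\top M$.
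> 6. From $\rho+1$ gradients, compute by finite differences a matrix $\hat N$ with $N\preceq\hat N\preceq N+(\delta/d)I$. Return $Y=\rho\hat N$.

The following lemma is proved in Appendix B.

**Lemma 4 (Curvature sampler).** *Let $h$ be convex with $h(0)=0$ and $\nabla h(0)=0$. Suppose that $\nabla^2h$ is $B$-Lipschitz and has norm at most $B$, where $B\ge\max\{d,\Lambda_0\}$. For every $\delta>0$, Algorithm 3 uses $O(\log B)$ gradients of $h$ in expectation, and returns $Y\succeq0$ with*
$$\text{(a)}\quad \mathbb EY\preceq C\log B\cdot\mathbb E\nabla^2h(4\xi)+\delta I,$$
$$\text{(b)}\quad \mathbb E\log\det(I+Y)\ge\frac{c\,(p(h)-C/B)}{\log^4B}.$$

Call a run of Algorithm 1 *corrected* if every estimate that misses its stated accuracy is replaced by the true value. This is only a device for the analysis. Appendix C proves Lemma 3 and the following bound.

**Lemma 5 (Total cost of certification).** *In a corrected run, every call to Certify ends almost surely after $O(\lambda)$ sweeps and returns a certificate. Let $U$ be the number of growth steps in the entire run. For every $K$:*

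- *The scalar variant, under (A1), has $U=O(\lambda)$ and $\|e\|^2_{G_K}\le\Lambda^{-2}+C\lambda LR^2$.*
- *The matrix variant, under (A1) and (A2), has $\mathbb EU=O(d\lambda^6)$ and $\mathbb E\|e\|_{G_K}^2\le C\lambda^7(\beta+\Lambda^{-2})$.*

In the matrix variant the dimension cancels. Growth happens only while $\bar\ell>8d$, so each step adds $\tilde O(\beta/d)$ to $\|e\|_G^2$ in expectation, and the determinant permits only $\tilde O(d)$ steps.

## 5 Lower bound

**Theorem 3 (Optimality).** *There are absolute constants $c,C>0$ with the following property. Let $n,d\ge1$, $Q\ge C$, $\epsilon=1/4$ and $\Lambda=C(nd)^C$. Suppose that a randomized algorithm makes at most $T$ evaluations. Suppose also that it returns an $\epsilon$-suboptimal point with probability at least $3/4$ on every problem that satisfies (A1) and (A2) and has a minimizer with $\beta\le Q\epsilon$. Then*
$$T\ge c\left(n+d+\frac{\min\{\sqrt{ndQ},\ n\sqrt d\}}{\sqrt{\log(2nd)}}\right).$$
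*If $n\ge d$, the same holds with $LR^2$ in place of $\beta$.*

The proof is in Appendix E, and other values of $\epsilon$ follow by rescaling. Hence Theorem 2 is optimal up to logarithms for $C\le\beta/\epsilon\le n$. For $n\ge d$, Theorem 1 is optimal in the corresponding range.

When $n\ge d$, the hard instances already satisfy $LR^2\le Q\epsilon$ in the Euclidean norm. In this range, therefore, being given a suitable norm in advance would improve the worst case by at most logarithmic factors.

## 6 Discussion

Up to logarithmic factors, the number of gradients needed for a convex finite sum can be bounded using only $n$, $d$ and the curvature of the average in one direction. Down to relative accuracy $1/n$, the resulting rate cannot be improved.

The results have several limits. They count evaluations in exact arithmetic. The matrix variant needs $O(n+d^2)$ memory and dense linear algebra, its logarithmic factors are large, and we report no experiments. Assumption (A2) requires losses such as the Huber loss to be smoothed slightly, although the smoothing width enters only logarithmically. When $\bar LR^2\ll d\beta$ the classical accelerated bound is smaller, and one can interleave the two methods. Our lower bound does not match the upper bound for $\epsilon\ll\beta/n$. A natural next step is to find a low-memory method with the guarantee of Theorem 2.

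---

# Supplementary material

## Organization of the Appendix

- A. Proofs of Lemmas 1 and 2
- B. Proof of Lemma 4
- C. Proofs of Lemmas 3 and 5
- D. Proofs of Theorems 1 and 2 and Corollary 1
- E. Proof of Theorem 3

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $w=w_k$, $x=x_t$, $y_i=\nabla f_i(x)-\nabla f_i(w)$ and $u_i=\|y_i\|_{G^{-1}}/\ell_i$. Both points lie in $X$, so $\|y_i\|\le\Lambda^2$ and $u_i\le\Lambda^4$.

Convexity gives $f_i(w+v)\ge f_i(x)+\langle\nabla f_i(x),w+v-x\rangle$, which rearranges to
$$V_i(w,x)\ge\langle y_i,v\rangle-V_i(w+v,w).$$
Take the $v$ that maximizes $\langle y_i,v\rangle$ over $\|v\|_G\le r$. By (1), for every $r\in\mathcal R$,
$$V_i(w,x)\ge\ell_i(ru_i-r^2).$$

If $u_i\ge2\Lambda^{-4}$, some $r\in\mathcal R$ lies in $(u_i/4,u_i/2]$, and then $V_i(w,x)\ge\frac3{16}\ell_iu_i^2$. In all cases, therefore,
$$\ell_iu_i^2\le6V_i(w,x)+4\ell_i\Lambda^{-8}.$$
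Using $\bar\ell\le8d$ and $d\le\Lambda$,
$$\mathbb E\|g_t-\nabla f(w)\|_{G^{-1}}^2=\frac{\bar\ell}n\sum_i\ell_iu_i^2\le6\bar\ell\,V(w,x)+4\bar\ell^2\Lambda^{-8}\le48d\big(V(w,x)+\Lambda^{-6}\big).\qquad\square$$

**Proof of Lemma 2.** Let
$$\Psi_G(s)=\min_{z\in X}\ \langle s,z\rangle+\tfrac12\|z-w_0\|_G^2 .$$
This function is nondecreasing in $G$, and $\Psi_G(0)=0$. By strong convexity it is $1$-smooth in $s$ with respect to $\|\cdot\|_{G^{-1}}$, and its gradient is the minimizing $z$.

Consider one inner step, with $\alpha=a_k/n$ and $y=g_t-\nabla f(w_k)$. Then
$$\begin{aligned}\Psi_G(s+\alpha g_t)&\ge\Psi_G(s+\alpha\nabla f(w_k))+\alpha\langle y,z_t\rangle-\tfrac{\alpha^2}2\|y\|_{G^{-1}}^2\\&\ge\Psi_G(s)+\alpha\langle g_t,z_t\rangle-\tfrac{\alpha^2}2\|y\|_{G^{-1}}^2.\end{aligned}$$
Sum over all steps, use that $G$ never decreases, and bound the final minimum by its value at $w^*$. This gives
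$$\sum_{k,t}\frac{a_k}n\langle g_t,z_t-w^*\rangle\le\frac12\|e\|_{G_K}^2+\sum_{k,t}\frac{a_k^2}{2n^2}\|g_t-\nabla f(w_k)\|_{G^{-1}}^2, \tag{2}$$
where each term uses the $G$ of its own outer-loop. By Lemma 1 and the choice of $a_k$, each term of the last sum has conditional expectation at most $\frac{A_k}n\big(V(w_k,x_t)+\Lambda^{-6}\big)$.

On the left, $g_t$ has conditional mean $\nabla f(x_t)$. Also $a_k(z_t-w^*)=a_k(x_t-w^*)+A_k(x_t-w_k)$. By convexity,
$$a_k\langle\nabla f(x_t),z_t-w^*\rangle\ge A_{k+1}(f(x_t)-f^*)-A_k(f(w_k)-f^*)+A_kV(w_k,x_t).$$

Take expectations in (2). The Bregman terms cancel. Since $f(w_{k+1})\le\frac1n\sum_tf(x_t)$, the remaining terms telescope:
$$A_K\,\mathbb E[f(w_K)-f^*]\le A_0(f(w_0)-f^*)+\tfrac12\mathbb E\|e\|_{G_K}^2+KA_K\Lambda^{-6}.$$
The first term on the right is at most $\Lambda^{-2}$.

Finally, let $b=n/(24d)$, so that $A_{k+1}=A_k+\sqrt{bA_k}$. The sequence at least doubles while $A_k\le b$, so $A_J\ge b$. From then on $\sqrt{A_{k+1}}-\sqrt{A_k}\ge\sqrt b/3$. Hence $A_K\ge b(K-J)^2/9$. $\square$

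## B Proof of Lemma 4

**Implementation and cost.** For a column $v$ of $S$, the quotient $(\nabla h(\gamma+tv)-\nabla h(\gamma))/t$ is within $Bt\|v\|^2/2$ of $\nabla^2h(\gamma)v$. The matrix inverted in step 5 is at least $I$. Hence $N$ is a locally Lipschitz function of $MS$, with a radius and a constant computable from $B$ and $\|S\|$. A small enough $t$ thus gives a symmetric matrix within $\delta/(2d)$ of $N$. Adding $\frac\delta{2d}I$ gives $\hat N$.

Step 3 uses $O(\log B)$ gradients. Step 6 uses $\sum_j2^{-j-1}(2^j+1)=O(\log B)$ gradients in expectation.

**Part (a).** Write $H(\theta)=\nabla^2h(\gamma(\theta))$. Condition on $\xi,\xi'$ passing step 1. By periodicity $\nu([0,2\pi])=1$. An interval of positive $\nu$-mass has a half of positive mass, so step 3 is well defined. The number $\omega=\omega(\theta)$ is the conditional density of $\theta$. Therefore
$$\mathbb E[M\mid\xi,\xi']\preceq\int_0^{2\pi}H(\theta)\,d\theta.$$

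With $Z=M^{1/2}S$ we have $N=M^{1/2}Z(Z^\top Z+I)^{-1}Z^\top M^{1/2}\preceq M$. Hence
$$\mathbb E[Y\mid M]\preceq\tfrac12(1+\log_2d)M+\delta I .$$
Now average over $\xi,\xi'$. Since $H(\theta)\succeq0$, we may drop the indicator of passing step 1. For each fixed $\theta$, the point $\gamma(\theta)$ has the law of $4\xi$. This proves (a).

**Part (b), step 1: the density is dominated by curvature.** Let $q(\theta)=\gamma'(\theta)^\top H(\theta)\gamma'(\theta)$. Since $\gamma''=-\gamma$,
$$F'(\theta)=q(\theta)-\langle\nabla h(\gamma),\gamma\rangle+\mathbf 1\{\theta<1\}.$$
Convexity gives $\langle\nabla h(\gamma),\gamma\rangle\ge h(\gamma)\ge0$ for every $\theta$. If step 1 of the algorithm is passed and $\theta\in[0,1]$, then also
$$h(\gamma)\ge h(\xi)+\langle\nabla h(\xi),\gamma-\xi\rangle\ge(4\cos\theta-1)\langle\nabla h(\xi),\xi\rangle\ge1.$$
Thus $F'\le q$.

The positive parts of the masses of two halves sum to at least the mass of their parent. By induction, the bisection reaches an interval $\mathcal I$ with probability at most $\max\{\nu(\mathcal I),0\}\le\int_{\mathcal I}q$.

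We have $\|\gamma\|,\|\gamma'\|\le6B$. So $q\le36B^3$, and $q$ is $300B^4$-Lipschitz. As $B$ is large and the final interval has length at most $B^{-5}$,
$$\omega(\theta)\le q(\theta)+\tfrac1{100}\le37B^3. \tag{3}$$

**Step 2: $M$ has large trace.** By the symmetry of $\xi'$ and Markov's inequality, step 1 of the algorithm is passed with probability at least $p(h)/2-2/B$. Given this, (3) shows that the sampled $\theta$ has $q(\theta)\le1/100$ with probability at most $2\pi/50<1/7$.

For a standard Gaussian vector $\zeta$ and $0\ne H\succeq0$, Jensen's inequality gives
$$\mathbb E\exp\Big(\frac{\zeta^\top H\zeta}{4\operatorname{tr}H}\Big)\le\mathbb E\exp(\zeta_1^2/4)=\sqrt2.$$
For fixed $\theta$ and without conditioning, $\gamma'(\theta)/4$ is standard Gaussian and independent of $\gamma(\theta)$. Hence
$$\Pr\big[q(\theta)>384\log B\cdot\operatorname{tr}H(\theta)\big]\le\sqrt2B^{-6}.$$
By (3), the probability of passing step 1 and then sampling a $\theta$ at which this event holds is at most $2\pi\cdot37B^3\cdot\sqrt2B^{-6}\le1/B$.

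So, with probability at least $\frac37p(h)-3/B$, the algorithm reaches step 5 with
$$\operatorname{tr}M\ge\frac{\operatorname{tr}H(\theta)}{q(\theta)+1}\ge t_0:=\frac1{101\cdot384\log B}.$$

**Step 3: large trace gives a gain in the determinant.** Fix such an $M$. Multiplying $M$ by a factor $t\ge1$ can only increase $N$, because
$$t^2(tS^\top MS+I)^{-1}\succeq(S^\top MS+I)^{-1}.$$
We may therefore assume $\operatorname{tr}M=t_0\le1/24$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $M$. Since $t_0\le\sum_j2^j\sigma_{2^j}$, some admissible $\rho$ satisfies $\rho\sigma_\rho\ge t_0/(1+\log_2d)$. This $\rho$ is chosen with probability $1/(2\rho)$, and we condition on that choice.

We have $S^\top M^2S\succeq\sigma_\rho^2Z^\top Z$, where $Z$ now denotes the restriction of $S$ to the top $\rho$ eigenvectors of $M$. It is a standard Gaussian $\rho\times\rho$ matrix. A uniformly chosen eigenvalue of $Z^\top Z/\rho$ has mean $1$ and second moment $(2\rho+1)/\rho\le3$. By the Paley–Zygmund inequality, the expected number of eigenvalues of $Z^\top Z$ that are at least $\rho/2$ is at least $\rho/12$.

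The expected number of eigenvalues of $S^\top MS$ above $1$ is at most $\mathbb E\operatorname{tr}S^\top MS=\rho t_0\le\rho/24$. Intersecting eigenspaces gives a subspace of expected dimension at least $\rho/24$ on which, as quadratic forms,
$$\rho\,S^\top M^2S\ge(\rho\sigma_\rho)^2/2\qquad\text{and}\qquad S^\top MS+I\le2 .$$

The nonzero eigenvalues of $\rho N$ are those of $(S^\top MS+I)^{-1}\rho S^\top M^2S$. By the Courant–Fischer theorem, the expected number of them that are at least $(\rho\sigma_\rho)^2/4$ is at least $\rho/24$. Since $Y\succeq\rho N$,
$$\mathbb E[\log\det(I+Y)\mid M]\ge\frac1{2\rho}\cdot\frac\rho{24}\log\Big(1+\frac{(\rho\sigma_\rho)^2}4\Big)\ge\frac c{\log^4B}.$$
On all other outcomes $\log\det(I+Y)\ge0$. Together with step 2, this proves (b). $\square$

## C Proofs of Lemmas 3 and 5

**Proof of Lemma 3.** Suppose that $h(v)>1$ for some $\|v\|\le1$, and let $y=\nabla h(v)$. Then $y\ne0$, and convexity gives
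$$\langle\nabla h(\xi),\xi\rangle\ge h(\xi)\ge h(v)+\langle y,\xi-v\rangle>1+\langle y,\xi\rangle-\|y\|.$$
So the probe fires whenever $\langle y,\xi\rangle\ge\|y\|$. This has probability $\Pr[\mathcal N(0,1)\ge1]>1/7$. $\square$

**Proof of Lemma 5.**

*Validity.* Condition (1) holds initially, because $V_i(w+v,w)\le\Lambda\|v\|^2\le\Lambda^5\|v\|_G^2$. Increasing $G$ preserves it. A sweep reduces $\ell_i$ only if $p(h_{i,r})\le1/8$ for all $r$, so by Lemma 3 a sweep preserves it too.

*Number of sweeps.* At a sweep $\bar p\le3p_0$, that is,
$$\sum_i\frac{\ell_i}{n\bar\ell}\sum_{r\in\mathcal R}p(h_{i,r})\le\frac3{100}.$$
An index that fails the test has $p(h_{i,r})>3/40$ for some $r$. Such indices carry at most $2/5$ of the total weight. The new mean is therefore at most $0.7\bar\ell+1\le\frac78\bar\ell$. Hence each call makes $O(\lambda)$ sweeps.

At every growth step we have $\bar p\ge p_0$ and $\bar\ell>8d$.

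*Scalar variant.* Let $G=\zeta I$ and $v=r\xi/\sqrt\zeta$. The probe statistic is nonnegative, so Markov's inequality gives
$$\bar p\le\frac2{\bar\ell}\,\mathbb E\,\frac{\langle\nabla f(w+v)-\nabla f(w),v\rangle}{r^2}\le\frac{2Ld}{\bar\ell\zeta}\le\frac L{4\zeta}.$$
Growth thus requires $\zeta\le L/(4p_0)$. So $\zeta\le\max\{\Lambda^{-4},L/(2p_0)\}$ throughout the run, which gives both claims.

*Matrix variant.* We have
$$\nabla^2h_{i,r}(v)=\frac2{\ell_i}\,G^{-1/2}\,\nabla^2f_i(w+rG^{-1/2}v)\,G^{-1/2}.$$
Its norm is at most $2\Lambda^5$ and its Lipschitz constant is at most $4\Lambda^{11}$. Hence Lemma 4 applies with $B=\Lambda^{12}$.

Let $G^+$ be the matrix after a growth step. Average Lemma 4 over the random pair; the sampling probability cancels the factor $1/\ell_i$. Conditionally on the past,
$$\mathbb E[G^+-G]\preceq\frac{C\lambda}d\,\mathbb E\,\nabla^2f(w+4rG^{-1/2}\xi)+\Lambda^{-5}I, \tag{4}$$
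$$\mathbb E[\log\det G^+-\log\det G]\ge c\lambda^{-5}. \tag{5}$$

Let $G^{(t)}$ be the matrix after $\min\{t,U\}$ growth steps, and let $u_t=\mathbb E\min\{t,U\}$. Summing (4) gives $\mathbb E\operatorname{tr}G^{(t)}/d\le\Lambda^{-4}+\Lambda^2u_t$. Summing (5), and applying the AM–GM and Jensen inequalities, gives
$$c\lambda^{-5}u_t\le\mathbb E\log\det(\Lambda^4G^{(t)})\le d\log(1+\Lambda^6u_t).$$
Hence $u_t\le Cd\lambda^6$ for all $t$. By monotone convergence $\mathbb EU\le Cd\lambda^6$. In particular, every call ends almost surely.

Finally, evaluate (4) on the fixed vector $e$ and sum over the growth steps:
$$\mathbb E\|e\|_{G_K}^2\le\Lambda^{-2}+\mathbb EU\cdot\Big(\frac{C\lambda\beta}d+\Lambda^{-3}\Big)\le C\lambda^7(\beta+\Lambda^{-2}).\qquad\square$$

## D Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorems 1 and 2.** Let $\beta'=LR^2$ for the scalar variant and $\beta'=\beta$ for the matrix variant. In both cases $\beta'\le\Lambda^3$. For a large enough $C$, set
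$$K=J+\left\lceil C\lambda^{7/2}\sqrt{\frac{d(\beta'+\Lambda^{-2})}{n\epsilon}}\right\rceil .$$
Then $K\le\Lambda^3$, provided $\Lambda_0$ is large. By Lemmas 2 and 5, the corrected run satisfies $\mathbb E[f(w_K)-f^*]\le\epsilon/10$.

Including its estimate of $\bar p$, a sweep costs $O(n\lambda^2+\lambda^3)$ evaluations, and a growth step costs $O(\lambda^3)$ in expectation. The expected cost of reaching and evaluating $w_K$ is therefore
$$O(Kn\lambda^4+\lambda^3\,\mathbb EU).$$
Since $d\Lambda^{-2}\le\epsilon$, this is the claimed bound for each variant.

By Markov's inequality, with probability at least $4/5$ the point $w_K$ is $\epsilon$-suboptimal and the cost is at most ten times its expectation.

The actual and corrected runs agree until the first inaccurate estimate. Up to $w_K$, the corrected run makes $O(Kn\lambda^2+\mathbb EU)\le\Lambda^6$ estimates in expectation. Each is inaccurate with conditional probability at most $\Lambda^{-10}$. So the runs differ with probability at most $\Lambda^{-4}\le1/20$. $\square$

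**Proof of Corollary 1.** Start the method at a point $w\in X$ with gap $\Delta\le f(w_0)-f^*$. By strong convexity and the optimality of $w^*$, the corresponding curvature satisfies
$$\beta\le\chi\|w-w^*\|_H^2\le2\chi\Delta.$$
By Theorem 2, a run with budget $\tilde O(n+d+\sqrt{nd\chi})$ reaches gap $\max\{\Delta/2,\epsilon\}$ with probability at least $3/4$. A run never increases the gap, because its starting point is one of its snapshots.

At most $m=\lceil2\log_2\Lambda\rceil$ successful runs are needed. By Markov's inequality, $6m$ consecutive runs suffice with probability at least $3/4$. $\square$

**Removing the remaining inputs.** For $T=2,4,8,\dots$ and each $j\le\log_2T$, run the method from $w_0$ with $\Lambda=2^{2^j}$ and stop it after $T$ evaluations. For Corollary 1, divide the $T$ evaluations equally among the $6m$ runs. Keep the point of smallest value found so far.

If $\Lambda$ is valid, then some guess in $[\Lambda,\Lambda^2]$ is valid too. Invalid guesses cannot worsen the output. The required $T$ is polynomial in $\Lambda$, so the overhead is $O(\log T)=O(\lambda)$. For Corollary 1 this uses that we may assume $\chi\le\Lambda^4$: otherwise Theorem 2 already gives a smaller bound for the first run.

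## E Proof of Theorem 3

Throughout, $w_0=0$ and $X$ is the centred ball of radius $C\sqrt d$. We prove the three terms separately.

### E.1 The term $n$

Let one uniformly random component equal $n(x_1-\sigma)^2$, where $\sigma$ is a random sign, and let the others be zero. Then $\beta=LR^2=2$.

With at most $n/4$ evaluations, this component is found with probability at most $1/4$. Otherwise the output is independent of $\sigma$. No point is $\epsilon$-suboptimal for both signs, so the success probability is at most $5/8$.

### E.2 The term $d$

We may assume that $d$ is large, since otherwise E.1 suffices. We use the Wishart technique of Braverman et al. (2020).

Let $W=Z^\top Z$, where $Z$ is a standard Gaussian $m\times d$ matrix, and let $\kappa=10^4d^3$. Let every component equal
$$f(x)=\kappa\,x^\top Wx+(x_1-1)^2.$$

Suppose that $m=d-1$. With probability at least $0.98$ we have $\|Z\|\le Cd$, and the null vector $e$ of $Z$ with first coordinate $1$ lies in $X$. Then the instance is admissible, $f^*=0$ and $\beta=2$. Any $x$ with $f(x)\le1/4$ has $\|x\|\ge1/2$, so it satisfies
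$$x\ne0\quad\text{and}\quad x^\top Wx\le\|x\|^2/\kappa. \tag{6}$$

Now suppose that $m=d$. The distance $\delta_j$ from column $j$ of $Z$ to the span of the other columns is distributed as $|\mathcal N(0,1)|$, and $\operatorname{tr}W^{-1}=\sum_j\delta_j^{-2}$. With probability at least $0.99$, all $\delta_j$ exceed $1/(100d)$. In that case no $x$ satisfies (6).

Each evaluation can be simulated by one product with $W$, and one further product tests (6). So $T+1$ products distinguish the two cases with advantage at least $0.7$. We may take the query vectors to be orthonormal.

In a basis that starts with the first query, the Bartlett decomposition reads
$$W=\begin{pmatrix}a^2&ab^\top\\ab&bb^\top+W'\end{pmatrix}.$$
Here $a^2\sim\chi^2_m$, the vector $b$ is standard Gaussian, and $W'$ is Wishart with one less dimension and one less degree of freedom. All three are independent.

By rotation invariance and induction, the transcript is a fixed function of the algorithm's randomness and of independent pairs $(a_t,b_t)$. Only the laws $a_t^2\sim\chi^2_{m-t+1}$ depend on $m$.

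We have $\mathrm{KL}(\chi^2_j\,\|\,\chi^2_{j+1})=O(1/j)$. So for $T+1\le d/2$, the two transcript laws have divergence $O((T+1)/d)$. Pinsker's inequality now forces $T=\Omega(d)$.

### E.3 The mixed term

We use a chain in random directions, as in Woodworth and Srebro (2016), and give each link to a single random component. A common convex function hides the links from distant queries. Its role is similar to that of the wall function of Bubeck et al. (2019).

**Construction.** Let $\eta^2=24\log(2nd)/d$. Let $k$ be an integer with $1\le k\le\min\{n/2,\ 1/(12\eta)\}$, and let $\tau=1/(24k)$. Then $3k\eta^2\le\tau/2$, $\eta\le1/12$ and $k\le d/2$.

Draw uniformly random orthonormal vectors $v_1,\dots,v_k$. Independently, draw uniformly random distinct indices $o_1,\dots,o_k$. Let
$$\varphi(t)=\max_{\alpha\in[0,1]}\big(\alpha t-\tau\alpha^2/2\big).$$
This function vanishes for $t\le0$ and is $1/\tau$-smooth. It satisfies $0\le\varphi'\le1$ and $\varphi(t)\ge t-\tau/2$.

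For $0\le s\le k$, define
$$\mathcal U_s=\{u:\ \|u\|\le2\eta,\ \ |\langle u,v_j\rangle|\le3\eta^2\text{ for all }j\le s\},$$
$$\psi_s(x)=\max_{u\in\mathcal U_s}\ \langle u,x\rangle-\frac{\tau}{2\eta^2}\|u\|^2,\qquad m_s=\varphi(\psi_s-\tau),\qquad m=m_k.$$
The links are $b_1(x)=1-\langle v_1,x\rangle$ and $b_j(x)=\langle v_{j-1}-v_j,x\rangle$ for $j\ge2$. Set
$$F_i=\begin{cases}n\,m+n\,\varphi(b_j-m-6\tau)&\text{if }i=o_j,\\ n\,m&\text{otherwise.}\end{cases}$$

Each $F_i$ is convex, because $m$ is convex and
$$m+\varphi(b_j-m-6\tau)=\max_{\alpha\in[0,1]}\ (1-\alpha)m+\alpha(b_j-6\tau)-\tau\alpha^2/2 .$$
Let $F=\frac1n\sum_iF_i$. The component $f_i(x)$ is the average of $F_i$ over the ball of radius $\tau/2$ around $x$.

**Regularity and curvature.** The function $\psi_k$ is $\eta^2/\tau$-smooth and has gradient in $\mathcal U_k$. Hence $m$ is $5\eta^2/\tau$-smooth and $\nabla m\in\mathcal U_k$.

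It follows that each $F_i$ is $\mathrm{poly}(nd)$-smooth. Averaging over the ball makes the Hessian Lipschitz, with a constant that is larger by a factor $O(d/\tau)$. Also $0\le f(0)\le1$. So (A1) and (A2) hold.

Let $e=\sum_jv_j$. Within distance $\tau/2$ of $e$ we have $\psi_k\le3k\eta^2+\eta\tau\le\tau$ and $b_j\le\tau$. Hence $f(e)=0=f^*$.

Almost everywhere,
$$\nabla^2F\preceq\frac{5n\eta^2}\tau I+\frac1\tau\sum_j(\nabla b_j-\nabla m)(\nabla b_j-\nabla m)^\top .$$
We have $\|e\|^2=k$ and $|\langle\nabla m,e\rangle|\le\tau/2$. Moreover $\langle\nabla b_1,e\rangle=-1$ and $\langle\nabla b_j,e\rangle=0$ for $j\ge2$. Finally, $\sum_j\nabla b_j\nabla b_j^\top\preceq4I$ and $k\|\nabla m\|^2\le4$. Therefore
$$\beta\le120nk^2\eta^2+48k,\qquad LR^2\le120nk^2\eta^2+384k^2. \tag{7}$$

**Hiding.** Let $P_s$ be the projection onto the orthogonal complement of $v_1,\dots,v_s$. Call $x$ *$s$-generic* if $|\langle v_j,x\rangle|\le\eta\|P_sx\|$ for all $j>s$. Take such an $x$ and any $y$ with $\|y-x\|\le\tau/2$. Then
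$$|\langle v_j,y\rangle|\le\eta\|P_sy\|+\tau\qquad\text{for all }j>s .$$
We draw three conclusions.

1. *We have $m(y)=m_s(y)$.* The maximizer $u$ in $\psi_s(y)$ satisfies $P_su=\alpha P_sy$, where $0\le\alpha\le\eta^2/\tau$ and $\alpha\|P_sy\|\le2\eta$. Hence $|\langle u,v_j\rangle|\le3\eta^2$ for $j>s$, so $u\in\mathcal U_k$.

2. *The link terms with $j\ge s+2$ vanish at $y$.* Taking $u$ of norm $2\eta$ along $P_sy$ gives $\psi_s(y)\ge2\eta\|P_sy\|-2\tau$. Thus $m(y)\ge2\eta\|P_sy\|-4\tau$, and $b_j(y)\le m(y)+6\tau$.

3. *If $s<k$, then $f(x)>1/2$.* The previous bound gives $\langle v_k,y\rangle\le m(y)+3\tau$. Since $\sum_jb_j(y)=1-\langle v_k,y\rangle$,
$$F(y)\ge(n-k)\,m(y)+1-\langle v_k,y\rangle-6.5k\tau\ge1-9.5k\tau>1/2 .$$

**Counting evaluations.** Consider an auxiliary oracle with a counter $s$, initially $0$. On a query $(i,x)$, it first increments $s$ if $s<k$ and $i=o_{s+1}$. It then answers with $m_s$ in place of $m$ and with the links $j>s$ deleted. By conclusions 1 and 2, and because the $o_j$ are distinct, this is the true answer whenever $x$ is $s$-generic.

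Run the algorithm against this oracle for at most $nk/8$ queries. Fix a query time and a value $s$. The event that the updated counter equals $s$ is determined by the algorithm's randomness, the indices $o_j$ and $v_1,\dots,v_s$. On that event, so is the query point.

Conditionally on these variables, each $v_j$ with $j>s$ is uniform on the unit sphere of the range of $P_s$. It violates genericity with probability at most $2\exp(-d\eta^2/4)=2(2nd)^{-6}$. The same holds for the output. A union bound over at most $2nd$ pairs of a point and an index $j$ shows that, with probability at least $15/16$, all queries and the output are generic.

While the counter equals $s$, the index $o_{s+1}$ is uniform over at least $n/2$ candidates, and the answers do not depend on it until it is queried. So each of the $k$ stages lasts more than $n/4$ queries with conditional probability at least $1/2$. With probability at least $1/2$, at least $k/2$ stages do so, and the counter ends below $k$.

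By conclusion 3, the algorithm fails on the true instance with probability at least $1/2-1/16>1/4$. Hence $T>nk/8$, provided that the instances satisfy $\beta\le Q/4$.

**Choice of $k$.** For a small absolute constant $c_1$, let
$$k=\left\lfloor\frac{c_1\min\{\sqrt{dQ/n},\ \sqrt d\}}{\sqrt{\log(2nd)}}\right\rfloor .$$
If $nk\le d$, which includes $k=0$, the mixed term is $O(n+d)$ and E.1 and E.2 suffice.

Otherwise $k^2\le d/2$ gives $n>d/k\ge2k$, and $k\le1/(12\eta)$ holds by the choice of $c_1$. So the construction applies. Also $nk^2\eta^2\ge k$. By (7),
$$\beta\le168\,nk^2\eta^2\le168\cdot24\,c_1^2Q\le Q/4 .$$

If $n\ge d$, then $n\eta^2\ge1$, and (7) gives $LR^2\le504\,nk^2\eta^2\le Q/4$ as well. In that case the term $d$ already follows from E.1, so E.2 is not needed. This proves both statements. $\square$
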